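# VARIATIONAL MONTE CARLO WITH HIERARCHICAL TENSORS — SAMPLE SIZES LINEAR IN THE NUMBER OF PARAMETERS UNDER INCOHERENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study least squares approximation of a function of $M$ independent variables by hierarchical tensors with $D$ parameters, using i.i.d. point samples. A subspace is called incoherent if its elements satisfy $\|f\|_{L^p}\le\lambda\|f\|_{L^2}$, where $p\ge4$. For every binary dimension tree with incoherent univariate spaces, we prove a lower restricted isometry inequality on the whole model class, up to a penalty that vanishes on incoherent tensors. It requires $\lambda^{16}M^{12/p}D$ samples up to logarithmic factors, regardless of the accuracy and of the singular values. If the leading singular spaces of the target are incoherent, penalized Variational Monte Carlo attains the error bound of the hierarchical SVD up to an absolute constant, in mean square on an event of high probability. For affine parametric diffusion with uniform parameters and summable modes, $C_s(M/\varepsilon)^sD$ samples give quasi-optimality up to a tolerance $\varepsilon$, for every $s>0$. The cost of the minimization is not analysed.

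## 1. INTRODUCTION

This article concerns the number of random samples needed to reconstruct a high-dimensional function in a low-rank tensor format. Eigel, Schneider, Trunschke and Wolf [1] proposed such a reconstruction for parametric PDEs under the name *Variational Monte Carlo*. Their analysis gives quasi-optimality once the sample size exceeds the complexity of the model class by a factor $\mathcal E_{\rm best}^{-4}$, where $\mathcal E_{\rm best}$ is the best approximation error. The factor is $\mathcal E_{\rm best}^{-2}$ if variances are negligible. Their experiments converge much faster. They suggested that a *restricted isometry property* (RIP) for non-linear model classes should explain this, as it does for linear spaces [2].

That an RIP implies quasi-optimality was shown in [3]. The difficulty lies in establishing one. The sample size in [3] is governed by a variation constant, and Trunschke [4] proved that this constant is the same for a tensor network as for the full tensor space. It is therefore exponential in the order $M$. He also derived local bounds, on neighbourhoods that shrink with the smallest singular value. Smaller sample sizes were obtained by adding sparsity in a fixed polynomial basis [5, 6]. For general tree networks, the estimates of [7] have Monte Carlo rates.

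An RIP with a number of measurements nearly proportional to the number of parameters is known for sub-Gaussian linear measurements [8]. Point evaluations require some form of *incoherence*, as in matrix completion [9]. Incoherence conditions for tensor trains were introduced in [10, 11]. Those works analyse concrete algorithms, but their sample sizes are exponential in $M$ and their guarantees depend on the smallest singular values. This dependence is a serious obstacle in function approximation, where the smallest retained singular value is typically comparable to the error.

We show that incoherence alone removes both the exponential dependence on $M$ and the dependence on the singular values. Suppose that the univariate spaces and the leading singular spaces of the target satisfy an $L^p$–$L^2$ inequality with constant $\lambda$. Then, up to logarithmic factors,

$$N\gtrsim\lambda^{16}M^{12/p}D$$

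samples suffice for a penalized least squares estimator to match the error bound of the hierarchical SVD. Here $D$ is the number of parameters, not counting the spatial component. For $p\ge\ln M$ the factor $M^{12/p}$ is bounded. For tensor trains whose singular spaces are all incoherent, it is absent already for $p=4$. No spectral gap or initial guess is needed, and the ranks may be overestimated.

The main step is deterministic: the difference of two incoherent tensors cannot concentrate on a small set, however much cancellation takes place. We prove this by a stopping argument on the dimension tree, in the spirit of the Hoffmann-Jørgensen inequality [12]. The passage to samples follows the small-ball method [13]. It yields only the lower half of the RIP. This is all that is needed, and the upper half is false at these sample sizes.

Section 2 fixes the setting, and Section 3 introduces the model class and the cost functional. Section 4 contains the error analysis. Section 5 verifies incoherence for two problems in uncertainty quantification (UQ). Section 6 gives lower bounds, and Section 7 discusses what remains open.

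## 2. VARIATIONAL SETTING

Let $(\Omega,\rho)$ be the product of probability spaces $(\Omega_k,\rho_k)$, $k=1,\dots,M$, with $M\ge2$. Let $\mathcal X$ be a real separable Hilbert space with norm $|\cdot|$. We put $\mathcal V=L^2(\Omega,\rho;\mathcal X)$ and write $\|\cdot\|$ for every $L^2$ norm.

The target $u\in\mathcal V$ is observed at independent points $y^1,\dots,y^N\sim\rho$. The empirical seminorm is

$$\|v\|_N^2=\frac1N\sum_{i=1}^N|v(y^i)|^2 .$$

For $\alpha\subseteq\{1,\dots,M\}$ we write $y_\alpha\in\Omega_\alpha$ for the corresponding variables. Then

$$\mathcal V=L^2(\Omega_\alpha)\otimes L^2(\Omega_{\alpha^c};\mathcal X),$$

and every $v\in\mathcal V$ has a singular value decomposition with respect to this splitting. The number of non-zero singular values is the *$\alpha$-rank* of $v$. The associated singular vectors span the *singular spaces* $U_\alpha(v)$ and $V_\alpha(v)$ in the first and second factor.

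Estimators are assumed to be measurable. The letter $C$ denotes an absolute constant unless stated otherwise.

## 3. COST FUNCTIONALS AND MODEL CLASSES

3.1. **Model classes.** Fix a binary dimension tree. Its root is $\{1,\dots,M\}$, its leaves are the singletons, and every other node is the disjoint union of two children. Let $\mathcal I$ be the set of the $M-1$ nodes that are not leaves. The nodes of $\mathcal I$ other than the root are called *inner*.

Choose finite dimensional spaces $H_k\subset L^2(\Omega_k)$ of everywhere defined functions, and ranks $r_\alpha\ge1$ for $\alpha\in\mathcal I$. Put $r_{\{k\}}=\dim H_k$. The model class is

$$\mathcal M=\{\Phi\in H_1\otimes\dots\otimes H_M\otimes\mathcal X:\ \Phi\text{ has $\alpha$-rank at most }r_\alpha\text{ for all }\alpha\in\mathcal I\}.$$

Its elements have the form $\Phi(y)=\sum_{i\le r_{\rm root}}\varphi_i(y)x_i$ with $x_i\in\mathcal X$. The functions $\varphi_i$ are multilinear in $M-1$ transfer tensors [14], whose total number of entries is

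$$D=\sum_{\alpha\in\mathcal I}r_\alpha r_\beta r_\gamma\qquad(\beta,\gamma\text{ the children of }\alpha).$$

The *linear tree*, with nodes $\{k,\dots,M\}$, gives the tensor trains used in [1].

Throughout, fix $p\in[4,\infty]$ and $\lambda\ge1$.

**Definition 3.1** (incoherence). *A finite dimensional space of scalar or $\mathcal X$-valued functions is incoherent if all its elements satisfy $\|f\|_{L^p}\le\lambda\|f\|$. We denote by $\mathcal M_{\rm inc}$ the set of $\Phi\in\mathcal M$ for which $U_\alpha(\Phi)$ and $V_\alpha(\Phi)$ are incoherent at every inner node.*

For $p=\infty$ and scalar functions, this is the usual bound $\lambda^2$ on the inverse Christoffel function. For finite $p$ the condition is much weaker, and $\lambda$ need not grow with the dimension.

We will use the following standard fact.

**Lemma 3.2.** *Let $Z_i,Y_i$ be Hilbert spaces, and let $A_i:Z_i\to L^p(\Omega_i';Y_i)$ have norm $\lambda_i$, $i=1,2$. Then $A_1\otimes A_2$ maps $Z_1\otimes Z_2$ to $L^p(\Omega_1'\times\Omega_2';Y_1\otimes Y_2)$ with norm at most $\lambda_1\lambda_2$.*

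*Proof.* First let $A_2$ be the identity of a Hilbert space with orthonormal basis $(e_j)$. For $z=\sum_jz_j\otimes e_j$, the triangle inequality in $L^{p/2}$ gives

$$\|(A_1\otimes I)z\|_{L^p}^2\le\sum_j\|A_1z_j\|_{L^p}^2\le\lambda_1^2\|z\|^2 .$$

The general case follows by applying this in each variable in turn. □

In particular, $L^p$–$L^2$ constants multiply under tensor products, and they are unchanged when coefficients are taken in a Hilbert space.

3.2. **Cost functionals.** For $v\in\mathcal V$ and an inner node $\alpha$, define

$$\Delta_\alpha(v)=\inf_{U,V}\operatorname{dist}(v,U\otimes V).$$

The infimum is over incoherent spaces $U\subset L^2(\Omega_\alpha)$ and $V\subset L^2(\Omega_{\alpha^c};\mathcal X)$ of any dimension. The spaces at different nodes need not be nested. At a leaf, let $\Delta_{\{k\}}(v)$ be the distance of $v$ from $H_k\otimes L^2(\Omega_{\{k\}^c};\mathcal X)$. Set

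$$\Delta(v)=\Big(\sum_{\alpha\ne\rm root}\Delta_\alpha(v)^2\Big)^{1/2},\qquad
\pi(v)=\inf_{v'\in\mathcal V}\big(\|v-v'\|+\Delta(v')\big).$$

The *penalty* $\pi$ is positively homogeneous and 1-Lipschitz. It satisfies $\pi\le\Delta$ and vanishes on $\mathcal M_{\rm inc}$. It does not depend on the target.

Our empirical cost functional is

$$\mathcal F_N(\Phi)=\|u-\Phi\|_N+3\pi(\Phi).$$

Minimizing it on $\mathcal M_{\rm inc}$ is exactly the least squares method of [1] for that class.

**Remark 3.3.** *For $p=4$, upper bounds for the penalty can be computed. A space with orthonormal basis $(\phi_i)$ is incoherent if $\mathbb E(\sum_i|\phi_i|^2)^2\le\lambda^4$. For singular vectors of $\Phi\in\mathcal M$, this expectation is a contraction of four copies of the network. At each node one can retain the leading singular vectors that pass the test. The discarded singular values then bound $\Delta_\alpha(\Phi)$.*

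## 4. CONVERGENCE ANALYSIS

Two assumptions occur in this section.

- **Incoherent univariate spaces (A1):** Every $H_k$ is incoherent.
- **Incoherent target (A2):** At each inner node $\alpha$, the first $r_\alpha$ left singular vectors of $u$ span an incoherent space, and so do the first $r_\alpha$ right singular vectors. Only non-zero singular values are counted.

Assumption (A1) is in force throughout. Assumption (A2) is used only to estimate $\pi(u)$.

4.1. **Approximation error.** Let $\mathcal E_{\rm best}=\operatorname{dist}(u,\mathcal M)$. For $\alpha\in\mathcal I$, let $\tau_\alpha$ be the error of truncating the singular value decomposition of $u$ after $r_\alpha$ terms. For leaves let $\tau_\alpha=\Delta_\alpha(u)$. Put $\mathcal E_{\rm svd}=(\sum_\alpha\tau_\alpha^2)^{1/2}$. The hierarchical SVD, which uses complete knowledge of $u$, gives the classical estimate [14, 15]

$$\mathcal E_{\rm best}\le\mathcal E_{\rm svd}\le\sqrt{2M-1}\,\mathcal E_{\rm best}. \tag{1}$$

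**Lemma 4.1.** *One always has $\pi(u)\le\operatorname{dist}(u,\mathcal M_{\rm inc})$. Under (A2), one also has $\pi(u)\le\mathcal E_{\rm svd}$.*

*Proof.* The first claim holds because $\Delta$ vanishes on $\mathcal M_{\rm inc}$. Under (A2), the leading singular spaces are admissible in the definition of $\Delta_\alpha(u)$, so $\Delta_\alpha(u)\le\tau_\alpha$. □

4.2. **Generalization error.** Let $\theta=p/(p-2)\in[1,2]$, with $\theta=1$ for $p=\infty$. Define

$$K=\lambda^{2\theta(\theta+2)}M^{\theta^2-1}\le\lambda^{16}M^{12/p}. \tag{2}$$

For $p=\infty$ this is $K=\lambda^6$. The main result is the following.

**Theorem 4.2.** *Assume (A1), let $\delta,\eta\in(0,1)$, and suppose that*

$$N\ge C\delta^{-12}K\big(D\ln M\,\ln(2K/\delta)+\ln(1/\eta)\big). \tag{3}$$

*Then, with probability at least $1-\eta$,*

$$(1-\delta)\|\Phi-\Psi\|\le\|\Phi-\Psi\|_N+3\pi(\Phi)+3\pi(\Psi)\qquad\text{for all }\Phi,\Psi\in\mathcal M. \tag{4}$$

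For incoherent tensor trains, fourth moments already remove the power of $M$.

**Theorem 4.3.** *Assume (A1), let the tree be linear, and let $p=4$. Then*

$$\|\Phi-\Psi\|_{L^{8/3}}\le21\lambda^{3/2}\|\Phi-\Psi\|\qquad\text{for all }\Phi,\Psi\in\mathcal M_{\rm inc}. \tag{5}$$

*Moreover, Theorem 4.2 holds with $K=\lambda^{12}$ when (4) is restricted to $\Phi,\Psi\in\mathcal M_{\rm inc}$.*

**Remark 4.4.** *A sum of two incoherent spaces can be arbitrarily coherent, since two nearly parallel functions may differ by a narrow spike. Hence the singular spaces of $\Phi-\Psi$ cannot be estimated directly. The proofs avoid these sums by taking the spaces $U_\alpha$ from one function and the spaces $V_\alpha$ from the other.*

The proof of Theorem 4.2 rests on two lemmas. The first is the deterministic core and involves no rank bounds.

**Lemma 4.5.** *Assume (A1). For every $\delta\in(0,1)$ there is $h\ge1$ with $h^2\le C\delta^{-10}K$ such that, for all $v_1,v_2\in\mathcal V$ and $w=v_1-v_2$,*

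$$\big\|(|w|-h\|w\|)_+\big\|\le\delta\|w\|+3\Delta(v_1)+3\Delta(v_2).$$

*Proof.* By homogeneity, let $\|w\|=1$. At each inner node choose incoherent spaces $U_\alpha,U_\alpha',V_\alpha,V_\alpha'$ and put

$$\epsilon_\alpha=\operatorname{dist}(v_1,U_\alpha\otimes V_\alpha')+\operatorname{dist}(v_2,U_\alpha'\otimes V_\alpha).$$

At a leaf $\alpha=\{k\}$, put $U_\alpha=H_k$, $V_\alpha=\{0\}$ and $\epsilon_\alpha=\Delta_\alpha(v_1)+\Delta_\alpha(v_2)$. At the root, put $U_\alpha=\{0\}$, $V_\alpha=\mathcal X$ and $\epsilon_\alpha=0$.

Let $\epsilon^2=\sum_\alpha\epsilon_\alpha^2$. The infimum of $\epsilon$ over all choices is at most $\Delta(v_1)+\Delta(v_2)$. It therefore suffices to prove

$$\|(|w|-h)_+\|\le\delta+3\epsilon,$$

and we may assume $\epsilon\le1$.

*Step 1: a splitting at each node.* Let $P_\alpha$ and $R_\alpha$ be the orthogonal projections onto $U_\alpha\otimes L^2(\Omega_{\alpha^c};\mathcal X)$ and $L^2(\Omega_\alpha)\otimes V_\alpha$. If $\beta\subseteq\alpha$, then $P_\beta$ and $R_\alpha$ act on different factors and commute. Write

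$$w=S_\alpha+T_\alpha+e_\alpha, \tag{6}$$

where

$$S_\alpha=(I-P_\alpha)R_\alpha w,\qquad T_\alpha=P_\alpha w,\qquad e_\alpha=(I-P_\alpha)(I-R_\alpha)w .$$

Clearly $\|S_\alpha\|,\|T_\alpha\|\le1$. At an inner node,

$$\|e_\alpha\|\le\|(I-P_\alpha)v_1\|+\|(I-R_\alpha)v_2\|\le\epsilon_\alpha .$$

The bound $\|e_\alpha\|\le\epsilon_\alpha$ also holds at the leaves, where $S_\alpha=0$, and at the root, where $S_\alpha=w$.

Define $F_\alpha(y_\alpha)=\|S_\alpha(y_\alpha,\cdot)\|$ and $G_\alpha(y_\alpha)=\|T_\alpha(y_\alpha,\cdot)\|$. Since $S_\alpha(y_\alpha,\cdot)\in V_\alpha$, and by Lemma 3.2 applied to $U_\alpha$,

$$\|S_\alpha(y_\alpha,\cdot)\|_{L^p}\le\lambda F_\alpha(y_\alpha),\qquad\|G_\alpha\|_{L^p}\le\lambda. \tag{7}$$

*Step 2: stopping is rare.* Set

$$\kappa=\delta/2,\qquad\mu_0=\big(\kappa^2\lambda^{-2}M^{-2/p}\big)^\theta,\qquad t^2=18/\mu_0 .$$

Note that $t\ge\lambda$. For $\alpha\in\mathcal I$, define the event

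$$Z_\alpha=\{F_\alpha>t,\ \text{ and }F_\beta\le t\text{ for all nodes }\beta\subsetneq\alpha\}.$$

It depends only on $y_\alpha$. The events belonging to two distinct nested nodes are disjoint. For $\mathcal A\subseteq\mathcal I$, let $\mu(\mathcal A)=\sum_{\alpha\in\mathcal A}\rho(Z_\alpha)$.

Suppose that $\mu(\mathcal A)\le\mu_0$. By (7) and two applications of Hölder's inequality,

$$\sum_{\alpha\in\mathcal A}\|1_{Z_\alpha}T_\alpha\|^2=\sum_{\alpha\in\mathcal A}\|1_{Z_\alpha}G_\alpha\|^2
\le\lambda^2\sum_{\alpha\in\mathcal A}\rho(Z_\alpha)^{1/\theta}\le\lambda^2M^{2/p}\mu_0^{1/\theta}=\kappa^2. \tag{8}$$

For $\alpha\in\mathcal A$, let $A_\alpha$ be the union of the events $Z_\beta$ with $\beta\in\mathcal A$ and $\beta\cap\alpha=\emptyset$. This event depends only on $y_{\alpha^c}$ and has probability at most $\mu_0$. For fixed $y_\alpha$, Hölder's inequality and (7) give

$$\|1_{A_\alpha}S_\alpha(y_\alpha,\cdot)\|^2\le\lambda^2\mu_0^{1/\theta}F_\alpha(y_\alpha)^2\le\tfrac14F_\alpha(y_\alpha)^2 .$$

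Integrating over $Z_\alpha$, we obtain

$$\|1_{Z_\alpha\setminus A_\alpha}S_\alpha\|^2\ge\tfrac34t^2\rho(Z_\alpha).$$

The sets $Z_\alpha\setminus A_\alpha$, $\alpha\in\mathcal A$, are pairwise disjoint. Hence (6) and (8) imply

$$\big(\tfrac34t^2\mu(\mathcal A)\big)^{1/2}\le\Big(\sum_{\alpha\in\mathcal A}\|1_{Z_\alpha\setminus A_\alpha}S_\alpha\|^2\Big)^{1/2}\le1+\kappa+\epsilon\le\tfrac52 .$$

We have shown that $\mu(\mathcal A)\le\mu_0$ implies $\mu(\mathcal A)\le9/t^2=\mu_0/2$.

By Markov's inequality, adding one node to $\mathcal A$ increases $\mu(\mathcal A)$ by at most $t^{-2}\le\mu_0/2$. Starting from the empty set and adding nodes one at a time gives $\mu(\mathcal I)\le\mu_0/2$. In particular, (8) holds with $\mathcal A=\mathcal I$.

*Step 3: the size at a stopping node.* Let $\alpha\in\mathcal I$ have children $\beta,\gamma$. Insert the identity

$$w=(S_\beta+e_\beta)+P_\beta(S_\gamma+e_\gamma)+P_\beta P_\gamma w$$

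into the first term of $S_\alpha=R_\alpha w-R_\alpha P_\alpha w$. Then (6) becomes

$$w=B_\alpha+T_\alpha+\bar e_\alpha, \tag{9}$$

with

$$\begin{aligned}
B_\alpha&=R_\alpha S_\beta+R_\alpha P_\beta S_\gamma+R_\alpha P_\beta P_\gamma w-R_\alpha P_\alpha w,\\
\bar e_\alpha&=e_\alpha+R_\alpha(e_\beta+P_\beta e_\gamma).
\end{aligned}$$

We have $\|\bar e_\alpha\|\le\epsilon_\alpha+\epsilon_\beta+\epsilon_\gamma$. Each node occurs at most once as a parent and once as a child, so

$$\sum_{\alpha\in\mathcal I}\|\bar e_\alpha\|^2\le6\epsilon^2. \tag{10}$$

We estimate the four terms of $B_\alpha$ separately.

- The projection $R_\alpha$ has norm at most $\lambda$ on $L^p$, because it contracts $L^2$ and maps into $V_\alpha$ for each fixed $y_\alpha$. By (7), for fixed $y_\beta$ the first term has $L^p$ norm at most $\lambda^2F_\beta(y_\beta)$.
- For fixed $y_\gamma$, the second term is the orthogonal projection of $S_\gamma(y_\gamma,\cdot)$ onto $U_\beta\otimes V_\alpha$. By Lemma 3.2, its $L^p$ norm is at most $\lambda^2F_\gamma(y_\gamma)$.
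- The third term lies in $U_\beta\otimes U_\gamma\otimes V_\alpha$ and has $L^p$ norm at most $\lambda^3$.
- The fourth term lies in $U_\alpha\otimes V_\alpha$ and has $L^p$ norm at most $\lambda^2$.

On $Z_\alpha$ both $F_\beta$ and $F_\gamma$ are at most $t$. Since $t\ge\lambda$, it follows that

$$\|1_{Z_\alpha}B_\alpha\|_{L^p}\le4\lambda^2t. \tag{11}$$

*Step 4: conclusion.* At the root, $F_\alpha=|w|$, while $F_\alpha=0$ at the leaves. So if $|w(y)|>t$, then $y\in Z_\alpha$ for some $\alpha\in\mathcal I$. By (9) we obtain $|w|\le b+e$ almost everywhere, where

$$b=t+\max_{\alpha\in\mathcal I}1_{Z_\alpha}|B_\alpha|,\qquad
e=\max_{\alpha\in\mathcal I}1_{Z_\alpha}|T_\alpha|+\max_{\alpha\in\mathcal I}|\bar e_\alpha| .$$

Estimates (8), (10) and (11) give

$$\|e\|\le\kappa+3\epsilon,\qquad\|b\|_{L^p}\le L:=5M^{1/p}\lambda^2t .$$

Take $h=L^\theta\kappa^{1-\theta}$. For finite $p$ we have $\|(b-h)_+\|^2\le L^ph^{2-p}=\kappa^2$. For $p=\infty$ we have $(b-h)_+=0$. Thus $\|(|w|-h)_+\|\le\delta+3\epsilon$. Finally, $2\theta/p=\theta-1$ gives

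$$h^2=450^\theta\,\kappa^{-2\theta^2-2\theta+2}K\le C\delta^{-10}K .\qquad\square$$

The second lemma is a standard consequence of Vapnik–Chervonenkis (VC) theory. Counting sign patterns of tensor networks in this way appears in [16].

**Lemma 4.6.** *Let $a\ge1$ and $N\ge Ca^2(D\ln M\ln(2a)+\ln(1/\eta))$. With probability at least $1-\eta$,*

$$\|w\|_N\ge\|\min(|w|,s)\|-s/a\qquad\text{for all }w\in\mathcal M-\mathcal M\text{ and }s>0 .$$

*Proof.* Consider the sets $\{y:|w(y)|>t\}$ with $w=\Phi-\Psi\in\mathcal M-\mathcal M$ and $t\ge0$. The spatial components of $\Phi$ and $\Psi$ enter $|w(y)|^2$ only through their joint Gram matrix. The root rank of an element of $\mathcal M$ is at most the product of the ranks of the root's children, so this matrix can be taken to have at most $4D$ entries.

For fixed $y$, the quantity $|w(y)|^2-t^2$ is therefore a polynomial of degree at most $2M$ in at most $7D$ real parameters. Sets defined by one polynomial inequality of degree $\ell$ in $n$ parameters have VC dimension at most $2n\log_2(12\ell)$ [17, Theorem 8.3]. Our sets thus have VC dimension at most $d=\lceil14D\log_2(24M)\rceil$.

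Let $\rho_N$ be the empirical measure. We use the relative deviation inequality [18, Theorem 5.1] together with Sauer's lemma. With probability at least $1-\eta$, every set $A$ in the class satisfies

$$\rho(A)-\rho_N(A)\le2\sqrt{\rho(A)\,\frac{d\ln(2eN/d)+\ln(4/\eta)}N}\le\frac{\sqrt{\rho(A)}}a .$$

For $g=\min(|w|,s)$, the Cauchy–Schwarz inequality then gives

$$\|g\|^2-\|g\|_N^2\le\frac1a\int_0^s2t\sqrt{\rho(|w|>t)}\,\mathrm dt\le\frac sa\|g\| .$$

Hence $\|w\|_N\ge\|g\|_N\ge\|g\|-s/a$. □

*Proof of Theorem 4.2.* Take $h$ from Lemma 4.5 with $\delta/2$ in place of $\delta$. By (3), Lemma 4.6 applies with $a=4h/\delta$.

Let $w=\Phi-\Psi$. By homogeneity we may assume $\|w\|=1$. We may also assume $\pi(\Phi)+\pi(\Psi)<1/3$, since (4) is trivial otherwise. Fix $b$ with $\pi(\Phi)+\pi(\Psi)<b<1/3$. Choose $v_1,v_2\in\mathcal V$ such that

$$b_1=\|\Phi-v_1\|+\|\Psi-v_2\|\quad\text{and}\quad b_2=\Delta(v_1)+\Delta(v_2)$$

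satisfy $b_1+b_2\le b$. Then $\|v_1-v_2\|\le1+b_1\le2$, and Lemma 4.5 gives

$$\|(|w|-2h)_+\|\le b_1+\tfrac\delta2(1+b_1)+3b_2\le\tfrac\delta2+3b .$$

Consequently $\|\min(|w|,2h)\|\ge1-\delta/2-3b$. Lemma 4.6 with $s=2h$ yields $\|w\|_N\ge1-\delta-3b$. Let $b$ decrease to $\pi(\Phi)+\pi(\Psi)$. □

*Proof of Theorem 4.3.* We use an orthogonal splitting like that of the tangent space in [19], followed by a bisection argument as in [20].

Let $\alpha_k=\{k,\dots,M\}$. For $1<k<M$, put $U_k=U_{\alpha_k}(\Phi)$ and $V_k=V_{\alpha_k}(\Psi)$. Put $U_1=\{0\}$, $U_M=H_M$ and $V_1=\mathcal X$. Let $P_k$ project onto $U_k$ in the variables $\alpha_k$. Since $U_k\subseteq H_k\otimes U_{k+1}$, the ranges of these projections increase with $k$. Hence

$$w=\Phi-\Psi=\sum_{k=1}^{M-1}w_k,\qquad w_k=(P_{k+1}-P_k)w,$$

is an orthogonal decomposition.

For $k\ge2$ we have $w_k=-(P_{k+1}-P_k)\Psi$, and this operator acts only on $y_{\alpha_k}$. It follows that $w_k\in V_k\otimes H_k\otimes U_{k+1}$, which also holds for $k=1$. With $q=8/3$, Hölder's inequality and Lemma 3.2 give

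$$\|w_k\|_{L^q}\le\|w_k\|^{1/2}\|w_k\|_{L^4}^{1/2}\le\lambda^{3/2}\|w_k\| .$$

For an interval $J$ of indices, write $w_J=\sum_{k\in J}w_k$. Assume $w\ne0$, and let $\Lambda$ be the largest ratio $\|w_J\|_{L^q}/\|w_J\|$ among the non-zero $w_J$. Fix a maximizing interval and normalize $\|w_J\|=1$. By orthogonality there is $k\in J$ such that

$$w_J=f+w_k+g,\qquad\|f\|^2,\|g\|^2\le\tfrac12,$$

where $f$ collects the terms before $k$ and $g$ those after $k$.

Write $x=y_{\alpha_k}$. We have $f\in U_k\otimes L^2$ and $g(x,\cdot)\in V_k$. Put $F(x)=\|f(x,\cdot)\|$ and $G(x)=\|g(x,\cdot)\|$. Hölder's inequality, first in the remaining variables and then in $x$, gives

$$\big\||f||g|\big\|_{L^{4/3}}\le\lambda\|FG\|_{L^{4/3}}\le\lambda\|F\|_{L^4}\|G\|\le\lambda^2/2 .$$

Since $|f+g|\le\max(|f|,|g|)+\sqrt{|f||g|}$, we obtain

$$\Lambda\le\big(\|f\|_{L^q}^q+\|g\|_{L^q}^q\big)^{1/q}+\frac\lambda{\sqrt2}+\lambda^{3/2}
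\le2^{-1/8}\Lambda+(1+2^{-1/2})\lambda^{3/2}.$$

Thus $\Lambda\le21\lambda^{3/2}$, which proves (5).

By (5), $\|(|w|-h\|w\|)_+\|\le\delta\|w\|$ for $h=(21\lambda^{3/2})^4\delta^{-3}$. Using this in place of Lemma 4.5, with $v_1=\Phi$ and $v_2=\Psi$, the proof of Theorem 4.2 gives the second claim. □

4.3. **Norm error.** Let $\widehat\Phi$ minimize $\mathcal F_N$ on $\mathcal M$ up to a tolerance $\zeta\ge0$.

**Theorem 4.7.** *Assume (A1) and (3) with $\delta=1/2$. There is an event $\mathcal G$ of probability at least $1-\eta$, not depending on $u$, such that for every $u\in\mathcal V$,*

$$\big(\mathbb E[1_{\mathcal G}\|u-\widehat\Phi\|^2]\big)^{1/2}\le17\,\mathcal E_{\rm best}+12\,\pi(u)+2\zeta. \tag{12}$$

*Under (A2), the right-hand side is at most $29\,\mathcal E_{\rm svd}+2\zeta$. If the minimization is restricted to $\mathcal M_{\rm inc}$, the bound is instead $5\operatorname{dist}(u,\mathcal M_{\rm inc})+2\zeta$.*

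On $\mathcal G$, every element of $\mathcal M_{\rm inc}$ is the only member of that class with its sample values. This is the exact reconstruction anticipated in [1].

*Proof of Theorem 4.7.* Let $\mathcal G$ be the event that (4) holds. On this event, all $\Phi,\Psi\in\mathcal M$ satisfy

$$\|u-\Phi\|\le\|u-\Psi\|+2\mathcal F_N(\Phi)+2\mathcal F_N(\Psi). \tag{13}$$

Take $\Phi=\widehat\Phi$ and a deterministic $\Psi$. Then

$$\|u-\widehat\Phi\|\le\|u-\Psi\|+4\|u-\Psi\|_N+12\pi(\Psi)+2\zeta .$$

Now use $\mathbb E\|u-\Psi\|_N^2=\|u-\Psi\|^2$ and $\pi(\Psi)\le\|u-\Psi\|+\pi(u)$, and take the infimum over $\Psi$. This proves (12). The claim under (A2) follows from (1) and Lemma 4.1. For the restricted minimization, choose $\Psi\in\mathcal M_{\rm inc}$, so that $\pi(\Psi)=0$. □

**Remark 4.8.** *Estimate (13) applies to the output of any optimization algorithm. That output enters only through its training error and its penalty, which Remark 3.3 bounds for $p=4$. If the sample values are perturbed, for example by finite element errors, the error bound on $\mathcal G$ increases by at most four times the empirical norm of the perturbation.*

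## 5. PROBLEMS IN UQ

5.1. **Parametric PDEs.** Consider the affine diffusion problem of [1],

$$-\nabla\cdot(a(y)\nabla u(y))=f,\qquad a(y)=a_0+\sum_{m=1}^My_m\psi_m ,$$

on a bounded Lipschitz domain. Here $\mathcal X=H_0^1$, $f\in H^{-1}$, and $y$ is uniformly distributed on $[-1,1]^M$. Let $a_0$ be bounded above and away from zero, and assume

$$\sum_{m\ge1}\|\psi_m\|_{L^\infty}<\infty,\qquad\Big\|a_0^{-1}\sum_{m\ge1}|\psi_m|\Big\|_{L^\infty}<1. \tag{14}$$

**Corollary 5.1.** *Assume (14), and let $s\in(0,1]$. There is a constant $C_s$, depending only on $s$ and the data of the equation, with the following property. For all $M\ge2$ and $\varepsilon\in(0,1)$, one can choose $p$, $\lambda$ and polynomial spaces $H_k$ of degree at most $C_s\ln(2/\varepsilon)$ such that, for every binary dimension tree and all ranks,*

$$N\ge C_s(M/\varepsilon)^s\big(D+\ln(1/\eta)\big)$$

*implies*

$$\big(\mathbb E[1_{\mathcal G}\|u-\widehat\Phi\|^2]\big)^{1/2}\le17\,\mathcal E_r+3\varepsilon+2\zeta,\qquad\mathbb P[\mathcal G]\ge1-\eta .$$

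*Here $\mathcal E_r$ is the best approximation error with these ranks, without any restriction on the polynomial degree.*

The factor $\mathcal E_{\rm best}^{-4}$ in the sample size of [1] is thus replaced by an arbitrarily small power of $M/\varepsilon$.

*Proof.* Constants in this proof may depend on $s$ and on the data, but not on $M$ or $\varepsilon$. By (14) there are numbers $g_m>1$ with $g_m\to\infty$ and $\|a_0^{-1}\sum_mg_m|\psi_m|\|_{L^\infty}<1$. Under this condition, [21, Theorem 3.1] states that the orthonormal Legendre coefficients of $u$ satisfy

$$\sum_\nu|u_\nu|^2\prod_m\frac{g_m^{2\nu_m}}{2\nu_m+1}\le C .$$

For all large $m$ we have $2j+1\le g_m^j$ for every $j\ge0$. For the finitely many other $m$, this holds up to a constant. Hence $\sum_\nu g^\nu|u_\nu|^2\le C_0^2$ for some $C_0\ge1$.

Put $R=(12C_0/\varepsilon)^2$, and let $u_R$ be the truncation of the Legendre series to the indices with $g^\nu\le R$. Then $\|u-u_R\|\le\varepsilon/12$. Let $H_k$ consist of the polynomials of degree at most $\ln R/\ln g_k$, and take $p=24/s$.

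For a scalar function $v=v_0+\tilde v$, with $v_0$ constant and $\mathbb E\tilde v=0$, one has $\|v\|_{L^p}^2\le v_0^2+(p-1)\|\tilde v\|_{L^p}^2$ [22, Proposition 2.1]. The $j$-th orthonormal Legendre polynomial is bounded by $\sqrt{2j+1}$. The Cauchy–Schwarz inequality therefore gives, for univariate polynomials,

$$\|v\|_{L^p}^2\le\sum_j\omega(j)v_j^2,\qquad\omega(0)=1,\quad\omega(j)=2pj^2(2j+1)\ \ (j\ge1).$$

By Lemma 3.2, this extends to multivariate $\mathcal X$-valued polynomials with the weights $\prod_m\omega(\nu_m)$. As above, $g_m>1$ and $g_m\to\infty$ imply $\prod_m\omega(\nu_m)\le C(g^\nu)^{s/32}$.

Every polynomial supported on $\{\nu:g^\nu\le R\}$ thus satisfies the $L^p$–$L^2$ inequality with $\lambda=C\varepsilon^{-s/32}$. This covers the spaces $H_k$ and all singular spaces of $u_R$. So (A1) holds, $\Delta(u_R)=0$, and $\pi(u)\le\varepsilon/12$.

By (2), $K\le C(M/\varepsilon)^{s/2}$, so the stated sample size implies (3) with $\delta=1/2$. Projection onto $H_1\otimes\dots\otimes H_M\otimes\mathcal X$ does not increase ranks, which gives $\mathcal E_{\rm best}\le\mathcal E_r+\varepsilon/12$. Apply (12). □

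In this example a single polynomial space is responsible for the incoherence. The success of Monte Carlo sampling for polynomial approximation of such maps is studied in [23]. In the next example no incoherent linear space contains the family of targets.

5.2. **Norm-preserving evolutions.** Let each $\Omega_k$ consist of $n$ equally likely values, and let $H_k=L^2(\Omega_k)$. For a unit vector $x_0\in\mathcal X=\mathbb R^r$ and orthogonal matrices $O_k(y_k)$, consider

$$u(y)=O_1(y_1)\cdots O_M(y_M)x_0 .$$

This is the real form of a discretized Schrödinger evolution with $M$ random time steps. Assume that for some $c>0$,

$$\mathbb E\langle x,O_k(y_k)z\rangle^2\ge c|x|^2|z|^2\qquad\text{for all }k\text{ and }x,z\in\mathbb R^r. \tag{15}$$

On the linear tree, $u$ has ranks at most $r$. For $\alpha=\{k,\dots,M\}$, the elements of $V_\alpha(u)$ have the form $O_1\cdots O_{k-1}x$ and hence have constant modulus. The elements of $U_\alpha(u)$ have the form $\langle x,O_k\cdots O_Mx_0\rangle$. They are bounded by $|x|$ and, by (15), have $L^2$ norm at least $\sqrt c\,|x|$.

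Thus $u\in\mathcal M_{\rm inc}$ with $p=\infty$ and $\lambda^2=\max(n,1/c)$. For fixed $n,r,c$, Theorem 4.7 gives stable recovery of all such maps from $O(M\ln M)$ samples.

Multiplying each $O_k$ by a sign depending on $y_k$ preserves (15). The linear span of these maps therefore contains functions supported at a single point, for which $\|f\|_{L^\infty}/\|f\|=n^{M/2}$.

## 6. LOWER BOUNDS

Neither the factor $D$ nor a polynomial dependence on $\lambda$ can be avoided, whatever the reconstruction method.

**Proposition 6.1.** *Let $4\le p<\infty$ and $\lambda\ge(p-1)^{3/2}$. Let $r\ge4$ be even and $M\ge2r$. There is a class of scalar tensor trains of order $M$ with inner ranks $r$, satisfying (A1), with the following property. Any method that recovers each $u\in\mathcal M_{\rm inc}$ exactly with probability at least $1/2$, from i.i.d. samples of $\rho$, requires*

$$N\ge\tfrac1{128}(p-1)^{-3\theta}\lambda^{2\theta}D .$$

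*Proof.* Put $\xi=(p-1)^{3\theta}\lambda^{-2\theta}$ and $r=2m+2$. Let $y_1\in\{0,1\}$ equal $1$ with probability $\xi$, and let $y_2,\dots,y_M$ be uniform signs. Take $H_1=\operatorname{span}\{y_1\}$ and $H_k=\operatorname{span}\{1,y_k\}$ for $k\ge2$. Define

$$W=\operatorname{span}\{y_1\,y_{k-i}\,y_k\,y_{k+j}:\ 1\le i,j\le m,\ m+2\le k\le M-m\}.$$

Suppose the three signs in one of these monomials are separated by a cut of the linear tree. Then one side contains a single sign, which is among the $m$ variables nearest to the cut. These monomials contribute rank at most $2m$, and the others contribute rank at most $2$. Hence $W\subset\mathcal M$. Also,

$$\dim W=(M-2m-1)m^2\ge Mm^2/2\ge D/64 .$$

Polynomials of degree $d$ in independent signs satisfy $\|f\|_{L^p}\le(p-1)^{d/2}\|f\|$ [24, Theorem 9.21]. The factor $y_1$ contributes $\xi^{-1/(2\theta)}$. Thus (A1) holds and $W\subset\mathcal M_{\rm inc}$.

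Draw $u$ from a non-degenerate Gaussian distribution on $W$. If fewer than $\dim W$ samples have $y_1=1$, the conditional law of $u$ has no atoms, so exact recovery has probability zero. By Markov's inequality, the overall probability of success is at most $N\xi/\dim W$. □

**Remark 6.2.** *Some penalty or constraint is necessary, even for a constant target. Take $u=1$ on $\{-1,1\}^M$ and ranks two. If $N<2^M$, some point $y^0$ is not sampled. All functions $1+c\,1_{\{y^0\}}$, $c\in\mathbb R$, then have zero empirical error.*

**Remark 6.3.** *The upper half of the RIP can require far more samples than the lower half. On $\{-1,1\}^M$, let $\Phi(y)=(M^{-1/2}\sum_ky_k^1y_k)^d$, where $y^1$ is the first sample point. This function has ranks at most $d+1$ and is incoherent with $\lambda=(p-1)^{d/2}$ for finite $p$. Its norm is bounded in terms of $d$, but $\|\Phi\|_N^2\ge M^d/N$. For fixed $d$, a two-sided RIP therefore needs $N\gtrsim M^d$, while (4) needs only $M^{1+12/p}$ samples up to logarithms.*

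## 7. ASSESSMENT AND OUTLOOK

Theorems 4.2 and 4.7 provide the stability analysis proposed in [1] for hierarchical tensors, under incoherence and with a penalty or constraint. A condition on the singular spaces at the individual nodes controls differences of tensors globally. The curvature of the model class plays no role.

The constants are large and have not been optimized. The exponents of $\lambda$ in the upper and lower bounds do not match. We do not know whether the factor $M^{\theta^2-1}$ can be removed for general trees at fixed $p$, as it can for incoherent tensor trains. Assumption (A1) also makes $\lambda$ depend on the univariate spaces, so the results are most useful for many variables and moderate mode sizes.

The proof uses independence of the variables and the least squares loss. It does not cover the Dirichlet energy with a coupled equilibrium measure, which [1] proposes for the backward Kolmogorov equation. Nor have we established an analogue of Corollary 5.1 for log-normal coefficients.

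Finally, the results concern sample complexity only. We give no efficient method for evaluating $\pi$ exactly or for minimizing $\mathcal F_N$. By (13), an optimization algorithm does not have to find a global minimizer: small training error and small penalty are enough. When alternating methods achieve both remains open.
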